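\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\bw{{\mathbf{w}}}
\def\cX{{\cal X}}
\def\cZ{{\cal Z}}
\def\cP{{\cal P}}
\def\cW{{\cal W}}
\def\cU{{\cal U}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}
\def\Proj{{\mathrm{Proj}}}
\def\op{{\mathrm{op}}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Estimating equations as monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We describe the estimates which can be obtained by solving a stochastic strongly monotone variational inequality (VI). Take a smooth system of estimating equations, possibly with many roots, and the root joined to a known point by a well-conditioned continuation path. We prove that this root is exactly a block of the solution to a VI which is strongly monotone for every observation and has polynomial dimension and condition number. Conversely, the root of every smooth strongly monotone field is reached by such a path. Loss minimization has no similar property: there are estimates given by two-dimensional VIs, the mean absolute deviation among them, which cannot be recovered from any convex, or regular nonconvex, loss in finitely many variables. Finally, without smoothness, uniqueness of the root for all distributions of the data is equivalent to strict monotonicity after an embedding, and a stable root in $\bR^n$ can be located within accuracy $\epsilon$ by $O(n^2\ln(1/\epsilon))$ evaluations of the equations.
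\end{abstract}

\section{Introduction}\label{sec:intro}
Many statistical estimates are defined by {\em estimating equations} (see, e.g., \cite[Chapter 5]{vdV}). We observe an i.i.d.\ sample $\omega_1,\dots,\omega_K$ from a distribution $P$, the quantity of interest $x\in\bR^n$ is a root of a vector field $\bE_{\omega\sim P}\{\psi_\omega(\cdot)\}$, and the estimate is a root of the system
\begin{equation}\label{eq:ee}
{1\over K}\sum_{k=1}^K\psi_{\omega_k}(x)=0.
\end{equation}
In general, (\ref{eq:ee}) has several roots, and neither finding them nor choosing among them is easy. The classical remedy is to take for $\psi_\omega$ the gradient of a convex loss.

Juditsky and Nemirovski \cite{JN} observed that a {\em monotone} field serves equally well. For a Generalized Linear Model (GLM) $\bE\{y|\eta\}=f(\eta^Tx)$ with a monotone link $f$ they use the field
\begin{equation}\label{eq:JN}
G_{(\eta,y)}(z)=\eta f(\eta^Tz)-\eta y
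\end{equation}
and solve the associated variational inequality (VI) by Sample Average Approximation (SAA) or by Stochastic Approximation (SA). If the field has magnitude $M$ and its mean has modulus of monotonicity $\varkappa>0$, the squared error of SA is $O(M^2/(\varkappa^2K))$ from any starting point. The approach has since been applied to other models \cite{JNXX}. Monotonicity, however, looks like a special feature of these models, and it seems to have a statistical cost: the estimate given by (\ref{eq:JN}) is in general less efficient than the Maximum Likelihood (ML) one \cite{ZLX}.

Our goal is to find out which estimates can be produced in this way when the VI is allowed to have more variables than the signal, and whether the same freedom would let a loss function do the job. There are three results.
\begin{enumerate}
\item Suppose that the relevant root of a smooth system can be followed from a data-free system along a path on which the Jacobian stays well conditioned. Then this root is a block of the solution to a stochastic VI which is strongly monotone for each observation, and whose dimension and ratio $M/\varkappa$ are polynomially bounded (Theorem \ref{th:main}). The representation is exact, and one field serves all distributions, empirical ones included. The converse holds for smooth fields (Proposition \ref{pr:conv}). As an application, the loss of efficiency just mentioned can be removed altogether in binary regression.
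\item There are estimates given by strongly monotone VIs in two variables which cannot be recovered from a convex loss in {\em any} finite number of variables, nor from a nonconvex loss with unique nondegenerate minimizers (Theorem \ref{th:loss}). Examples are the mean absolute deviation and the estimate (\ref{eq:JN}) itself, for a suitable link.
\item Without smoothness, a system has at most one root for every distribution of the data if and only if it is strictly monotone after an embedding into a Hilbert space (Proposition \ref{pr:HB}). Moreover, every convex class of Lipschitz fields with stable roots admits a method of cutting plane type using $O(n^2\ln(1/\epsilon))$ evaluations, with logarithmic dependence on the conditioning (Theorem \ref{th:oracle}).
\end{enumerate}
The difficulty in the first result is to keep the dimension and the conditioning polynomial at the same time. Tabulating the equations on a grid takes exponentially many variables. Stacking the Newton steps of a continuation method \cite{AG} into a triangular system, and rescaling the blocks to make it monotone, gives a modulus exponentially small in the number of steps. We should stress that Theorems \ref{th:main} and \ref{th:oracle} concern size, conditioning and the number of evaluations. The polynomials in Theorem \ref{th:main} have high degree, and neither theorem bounds the number of arithmetic operations.

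The relation between equations and losses has been studied in the theory of elicitation. For continuous scalar parameters the two are essentially equivalent \cite{SPWZ}, and on finite sample spaces the loss can usually be made convex \cite{FF}. For vector parameters, integrability conditions separate them when no variables are added \cite{DFZ}. With added variables, the standard lower bounds for losses \cite{RA,FK,FFW} count the linear equations which define the level sets of the parameter; such bounds apply to equations as well, and so cannot separate the two. An unbounded gap, for central moments of growing order, was found recently in \cite{Jia}. Theorem \ref{th:loss} gives an infinite gap for a single parameter and covers nonsmooth losses. Approximate reductions of learning problems to convex or nonconvex stochastic optimization are considered in \cite{FGV,CMW,AKMSS}. Bounds like that of Theorem \ref{th:oracle} are known for particular classes: monotone fields \cite{NOR}, contractions in $\ell_\infty$ \cite{CLY} and in $\ell_p$ \cite{HLSW}, and geodesically convex functions \cite{Rus}. Their proofs use the geometry of the class at hand, while ours uses only its convexity.

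\section{Problem statement}
Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_\op$ is the spectral norm. All functions of the observation $\omega\in\Omega$ are Borel. Replacing the subscript $\omega$ with a distribution means taking the expectation, as in $G_P(z)=\bE_{\omega\sim P}\{G_\omega(z)\}$. The empirical distribution of the sample is denoted by $\widehat P$.

\subsection{Preliminaries: strongly monotone fields}
A field $g$ is {\em monotone with modulus $\varkappa$} on a set $S\subset\bR^N$, not necessarily convex, if
$$
\langle g(z)-g(\tilde z),z-\tilde z\rangle\geq\varkappa\|z-\tilde z\|^2\quad\forall z,\tilde z\in S.
$$
Let the fields $G_\omega$ be Lipschitz and monotone with modulus $\varkappa>0$ on $\bR^N$, and bounded by $M$ on a ball $\cZ$ which contains the (unique) root $z_P$ of $G_P$. The {\em SAA estimate} of $z_P$ is the unique $\widehat z\in\cZ$ with $\langle G_{\widehat P}(\widehat z),z-\widehat z\rangle\geq0$ for all $z\in\cZ$; if $G_{\widehat P}$ has a root in $\cZ$, then $\widehat z$ is this root. The {\em SA estimate} is given by
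$$
z_k=\Proj_\cZ\left[z_{k-1}-{G_{\omega_k}(z_{k-1})\over\varkappa(k+1)}\right],\qquad z_0\in\cZ,
$$
and obeys the standard bound (see the appendix of \cite{JN})
\begin{equation}\label{eq:SA}
\bE\{\|z_K-z_P\|^2\}\leq{4M^2\over\varkappa^2(K+1)}.
\end{equation}
We shall define our fields on a nonconvex set and then extend them by the device of Minty \cite{Minty}.

\begin{lemma}\label{le:ext}
Let $S\subset\bR^N$ be nonempty, and let the fields $g_\omega:S\to\bR^N$ be monotone with modulus $\varkappa>0$ and Lipschitz with constant $\Lambda\geq\varkappa$. Then they extend to fields $G_\omega$ on $\bR^N$ which are Borel in $\omega$, monotone with modulus $\varkappa/2$, and Lipschitz with constant $2\Lambda^2/\varkappa$.
\end{lemma}
\textbf{Proof.} Let $\gamma=\varkappa/\Lambda^2$. On $S$, the map $U_\omega(z)=z-\gamma g_\omega(z)$ is Lipschitz with constant $\sqrt{1-\gamma\varkappa}\leq1-\gamma\varkappa/2$. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of $\bR^N$ to $\bR^N$ extends to $\bR^N$ with the same constant. Extend $U_\omega$ and put $G_\omega(z)=[z-U_\omega(z)]/\gamma$.\footnote{To have the extension Borel in $\omega$, add the points of a fixed dense sequence one at a time, always choosing the admissible value of least norm. The admissible values form a nonempty intersection of countably many balls with radii $r_i$ and centers $y_i(\omega)$, and the chosen value is the limit as $l\to\infty$ of the minimizers of $\|y\|^2+l\sum_{i\leq l}(\|y-y_i(\omega)\|-r_i)_+^2$, which are Borel in $\omega$.}\qed

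\subsection{Assumptions}
We are given fields $\psi_\omega(t,x)\in\bR^n$, where $t\in[0,1]$ and $x\in\cX\subset\bR^n$. The equations of interest correspond to $t=1$. We write $\psi'_\omega$ for the Jacobian in $x$, fix $L\geq2$, and assume the following.
\begin{itemize}
\item \textbf{A.1.} The set $\cX$ is convex and compact, has a nonempty interior, contains the origin, and lies in the ball $\{\|x\|\leq L\}$.
\item \textbf{A.2.} For every $\omega$, the maps $\psi_\omega$ and $\psi'_\omega$ are bounded by $L$ on $[0,1]\times\cX$ and are Lipschitz with constant $L$ in $t$ and in $x$.
\item \textbf{A.3.} The field $\psi_\omega(0,\cdot)$ does not depend on $\omega$ and vanishes at the origin.
\end{itemize}
We call a distribution $P$ {\em regular} if there is a continuous curve $x_P:[0,1]\to\cX$ with $x_P(0)=0$ such that for all $t$
\begin{equation}\label{eq:reg}
\psi_P(t,x_P(t))=0,\qquad\|J_P(t)^{-1}\|_\op\leq L,\quad\hbox{where }J_P(t)=\psi'_P(t,x_P(t)).
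\end{equation}
The curve is unique, since by (\ref{eq:reg}) the set where two such curves agree is both open and closed. The quantity to be recovered is $x(P)=x_P(1)$, and the estimate defined by the equations is $x(\widehat P)$.

Nothing is assumed about other roots, and $J_P(t)$ need be neither symmetric nor positive definite. For instance, suppose that a root $x(P)$ of $\psi_P(\cdot)$ is defined on a convex family $\cP$, is continuous along segments of $\cP$, and has inverse Jacobian bounded by $L$. Pick $P_0\in\cP$ and place the origin at $x(P_0)$. Then the choice $\psi_\omega(t,\cdot)=(1-t)\psi_{P_0}(\cdot)+t\psi_\omega(\cdot)$ makes every $P\in\cP$ regular.

In the sequel, a quantity is {\em polynomially bounded} if it does not exceed $(nL)^C$ for an absolute constant $C$.

\section{Construction and Main result}
We treat the Jacobian as an additional unknown. Let $d=n+n^2$ and
$$
\cW=\left\{w=(x,J):\ x\in\cX,\ \|J\|\leq L,\ \|J^{-1}\|_\op\leq L\right\}\subset\bR^d,
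$$
$$
\Psi_\omega(t,w)=\big(\psi_\omega(t,x),\ J-\psi'_\omega(t,x)\big).
$$
For a regular $P$, the point $w_P(t)=(x_P(t),J_P(t))\in\cW$ is a root of $\Psi_P(t,\cdot)$.

Our first observation is that near-by points of $\cW$ satisfy an inequality of monotone type {\em for every single observation}, provided the difference $w-\tilde w$ is replaced with a suitable cubic polynomial.\footnote{Replacing the difference by a kernel is the idea behind invexity \cite{Han}.} Put $r=1/(2L^2)$. For $w=(x,J)$ and $\tilde w=(\tilde x,\tilde J)$ let
$$
h=x-\tilde x,\quad H=J-\tilde J,\quad\bar J={J+\tilde J\over2},\qquad
a(w,\tilde w)=\Big(\bar Jh,\ {1\over2}\bar Jhh^T+2r^2H\Big),
$$
$$
\Gamma_\omega(t,w,\tilde w)=\langle a(w,\tilde w),\Psi_\omega(t,w)\rangle+\langle a(\tilde w,w),\Psi_\omega(t,\tilde w)\rangle.
$$

\begin{proposition}\label{pr:loc}
For all $\omega$, $t$ and $w,\tilde w\in\cW$ one has
\begin{equation}\label{eq:loc}
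\begin{array}{rcll}
\Gamma_\omega(t,w,\tilde w)&\geq&r^2\|w-\tilde w\|^2\quad\hbox{if }\|w-\tilde w\|\leq r,&\qquad(a)\\
\Gamma_\omega(t,w,\tilde w)&\geq&-2L^6.&\qquad(b)
\end{array}
\end{equation}
\end{proposition}
\textbf{Proof.} We omit $\omega$ and $t$. Let $R=J-\psi'(x)$, $\tilde R=\tilde J-\psi'(\tilde x)$, and
$$
e=\psi(x)-\psi(\tilde x)-{1\over2}[\psi'(x)+\psi'(\tilde x)]h,
$$
so that $\|e\|\leq L\|h\|^2/2$ by \textbf{A.2}. Then
\begin{eqnarray*}
\Gamma&=&(\bar Jh)^T\Big[\psi(x)-\psi(\tilde x)+{1\over2}(R+\tilde R)h\Big]+2r^2\langle H,R-\tilde R\rangle\\
&=&(\bar Jh)^T(\bar Jh+e)+2r^2\langle H,H-[\psi'(x)-\psi'(\tilde x)]\rangle\\
&\geq&\|\bar Jh\|\big(\|\bar Jh\|-\|e\|\big)+r^2\|H\|^2-{\|h\|^2\over4L^2},
\end{eqnarray*}
where we used $2L\|H\|\|h\|\leq\|H\|^2+L^2\|h\|^2$. If $\|w-\tilde w\|\leq r$, then $\|\bar Jh\|\geq{3\over4L}\|h\|$ and $\|e\|\leq{1\over4L}\|h\|$. Hence $\Gamma\geq\|h\|^2/(8L^2)+r^2\|H\|^2$, which implies $(a)$. In all cases $\|h\|\leq2L$, so that $\Gamma\geq-\|e\|^2/4-1\geq-L^6-1$. This gives $(b)$.\qed

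To suppress the distant pairs we multiply $\Gamma$ by a narrow window. The window should have few frequencies, since their number determines the dimension of the VI. Random Fourier features \cite{RR} provide one; the proof is in Appendix \ref{app:win}.

\begin{lemma}\label{le:win}
Let $\delta\in(0,1/4)$ and $\nu=2r^{-1}\sqrt{d\ln(3/\delta)}$. There exist $l=O(d\delta^{-2}\ln(L\nu/\delta))$ vectors $\xi_i\in\bR^d$ with $\sum_i\|\xi_i\|^2\leq l\nu^2$ such that the function
$$
k(u)=\Big({1\over l}\sum_{i=1}^l\cos(\xi_i^Tu)\Big)^2
$$
satisfies $k(u)\geq1/4$ when $\|u\|\leq1/\nu$, and $k(u)\leq\delta^2$ when $r\leq\|u\|\leq4L$.
\end{lemma}
Note that $1/\nu\leq r$. We set $T=\lceil16L^3\nu\rceil$ and choose $\delta$ so that
\begin{equation}\label{eq:delta}
2L^6T\delta^2\leq{r^2\over32\nu^2}.
\end{equation}
Since $\nu$ depends on $\delta$ only logarithmically, this can be done with $1/\delta$, $\nu$, $T$ and $l$ polynomially bounded.

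The window makes the contribution of a distant pair small, but not positive. Positivity comes from the path: two paths which start together can move far apart only by passing through a distance at which (\ref{eq:loc}.$a$) gives a definite gain. Put $w_0=(0,\psi'_\omega(0,0))$, which does not depend on $\omega$. Let us call $\bw=(w_1,\dots,w_T)\in\cW^T$ a {\em chain} if $\|w_j-w_{j-1}\|\leq1/(4\nu)$ for $1\leq j\leq T$.

\begin{proposition}\label{pr:chain}
For every $\omega$ and every two chains $\bw,\tilde\bw$,
\begin{equation}\label{eq:chain}
\sum_{j=1}^Tk(w_j-\tilde w_j)\,\Gamma_\omega(j/T,w_j,\tilde w_j)\geq\varkappa_0\|\bw-\tilde\bw\|^2,\qquad\varkappa_0={r^2\over512\nu^2L^2T}.
\end{equation}
If $P$ is regular, then $\bw_P=(w_P(j/T))_{j=1}^T$ is a chain.
\end{proposition}
\textbf{Proof.} Let $\rho_j=\|w_j-\tilde w_j\|$. Then $\rho_0=0$, $|\rho_j-\rho_{j-1}|\leq1/(2\nu)$, and $\rho_j\leq4L$. If all $\rho_j$ are at most $1/\nu$, the $j$-th term in (\ref{eq:chain}) is at least $r^2\rho_j^2/4$, and we are done.

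Otherwise, consider the first $j$ with $\rho_j\geq1/(2\nu)$. It has $\rho_j\leq1/\nu$, so its term is at least $r^2/(16\nu^2)$. All terms with $\rho_j\leq r$ are nonnegative, and each of the remaining ones is at least $-2L^6\delta^2$. By (\ref{eq:delta}) the sum is at least $r^2/(32\nu^2)$. As $\|\bw-\tilde\bw\|^2\leq16L^2T$, (\ref{eq:chain}) follows.

Now let $P$ be regular and $h=x_P(t')-x_P(t)$. By (\ref{eq:reg}) and \textbf{A.2},
$$
\|h\|/L\leq\|J_P(t)h\|\leq L|t'-t|+L\|h\|^2/2.
$$
When $|t'-t|$ is small we have $\|h\|\leq1/L^2$, and hence $\|h\|\leq2L^2|t'-t|$. Thus $x_P$ is Lipschitz with constant $2L^2$, $J_P$ with constant $L+2L^3$, and $w_P$ with constant $4L^3$. It remains to note that $4L^3/T\leq1/(4\nu)$.\qed

\subsection{Main result}
\begin{theorem}\label{th:main}
Under Assumptions \textbf{A.1-3} there exist Lipschitz fields $G_\omega:\bR^N\to\bR^N$, a ball $\cZ\subset\bR^N$, and a projection $B:\bR^N\to\bR^n$ onto $n$ of the coordinates such that
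\begin{itemize}
\item[(i)] for every $\omega$, the field $G_\omega$ is monotone with modulus $\varkappa>0$ on $\bR^N$ and is bounded by $M$ on $\cZ$;
\item[(ii)] for every regular $P$, the root $z_P$ of $G_P$ belongs to $\cZ$, and $Bz_P=x(P)$;
\item[(iii)] $N$, $M$, $1/\varkappa$, the radius of $\cZ$ and the Lipschitz constant of $G_\omega$ are polynomially bounded.
\end{itemize}
\end{theorem}
\textbf{Proof.} We may assume that a regular distribution exists, so that there is at least one chain.

$1^o$. Let $\varphi(w)$ be the vector of all products of a monomial in $w$ of degree at most 3 and one of the functions $\cos((\xi_i\pm\xi_{i'})^Tw)$, $\sin((\xi_i\pm\xi_{i'})^Tw)$. It has at most $4l^2(d+1)^3$ entries. Since $\xi_i-\xi_i=0$, the coordinates of $w$ are among them.

By the addition formulas, $k(w-\tilde w)a(w,\tilde w)$ is a bilinear function of $\varphi(w)$ and $\varphi(\tilde w)$, with polynomially bounded coefficients. We write it as $-A(w)^T\varphi(\tilde w)$, with a matrix $A(w)$ linear in $\varphi(w)$. Because $a(w,w)=0$, we have $A(w)^T\varphi(w)=0$, and therefore
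\begin{equation}\label{eq:fact}
k(w-\tilde w)\,a(w,\tilde w)=A(w)^T[\varphi(w)-\varphi(\tilde w)].
\end{equation}
As $\|\xi_i\|\leq\nu\sqrt l$, the magnitudes and the Lipschitz constants of $\varphi$ and $A$ on $\{\|w\|\leq2L\}$ are polynomially bounded.

$2^o$. For a chain $\bw$ put
$$
\Phi(\bw)=\big(\varphi(w_j)\big)_{j=1}^T\in\bR^N,\qquad
g_\omega(\Phi(\bw))=\big(A(w_j)\Psi_\omega(j/T,w_j)\big)_{j=1}^T.
$$
Since $\bw$ is a subvector of $\Phi(\bw)$, this defines $g_\omega$ on the set $S$ of images of chains, with polynomially bounded magnitude and Lipschitz constant. By (\ref{eq:fact}), the evenness of $k$, and Proposition \ref{pr:chain},
\begin{eqnarray*}
\langle g_\omega(\Phi(\bw))-g_\omega(\Phi(\tilde\bw)),\Phi(\bw)-\Phi(\tilde\bw)\rangle
&=&\sum_{j=1}^Tk(w_j-\tilde w_j)\,\Gamma_\omega(j/T,w_j,\tilde w_j)\\
&\geq&{\varkappa_0\over{\rm Lip}(\varphi)^2}\,\|\Phi(\bw)-\Phi(\til\bw)\|^2.
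\end{eqnarray*}
Thus each $g_\omega$ is strongly monotone on $S$. Let $G_\omega$ be the extension given by Lemma \ref{le:ext}, and let $\cZ$ be the smallest closed ball centered at the origin and containing $S$. Then (i) and (iii) hold.

$3^o$. If $P$ is regular, then $\bw_P$ is a chain and $\Psi_P(j/T,w_P(j/T))=0$ for all $j$. The matrices $A(w_j)$ do not depend on $\omega$, so $G_P(\Phi(\bw_P))=0$. Hence $z_P=\Phi(\bw_P)$, and (ii) holds for the projection $B$ which extracts the $x$-part of $w_T$.\qed

For smooth fields, regularity is also necessary.

\begin{proposition}\label{pr:conv}
Let the fields $G_\omega$ on $\bR^n$ be continuous and monotone with modulus $\varkappa\in(0,1]$, with $\|G_\omega(0)\|\leq M$. Suppose that on $\cX=\{\|x\|\leq M/\varkappa\}$ both $G_\omega$ and $G'_\omega$ are bounded by $M'$ and Lipschitz with constant $M'$. Then $\psi_\omega(t,x)=(1-t)x+tG_\omega(x)$ satisfies \textbf{A.1-3} with $L$ polynomial in $n,M,M',1/\varkappa$, every $P$ is regular, and $x(P)$ is the root of $G_P$.
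\end{proposition}
\textbf{Proof.} The field $\psi_P(t,\cdot)$ is monotone with modulus $\varkappa$, and its value at the origin has norm at most $M$. So it has a unique root, this root lies in $\cX$ and is continuous in $t$, and the inverse Jacobian has spectral norm at most $1/\varkappa$. The bounds in \textbf{A.1-3} follow directly from the assumptions.\qed

Thus, up to polynomial factors and the order of smoothness, strongly monotone fields and well-conditioned continuation define the same estimates.

\subsubsection{Consequences for SA and SAA}
By Theorem \ref{th:main} and (\ref{eq:SA}), for every regular $P$ and every starting point in $\cZ$, the SA estimate satisfies
$$
\bE\{\|Bz_K-x(P)\|^2\}\leq{(nL)^C\over K+1},
$$
however many roots the original equations have. The SAA estimate satisfies $B\widehat z=x(\widehat P)$ whenever $\widehat P$ is regular. The next statement shows that this is the typical case.

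\begin{corollary}\label{co:SAA}
Let $P$ be regular. Suppose that for all $t$ one has $\|J_P(t)^{-1}\|_\op\leq L/2$, and that $\cX$ contains the ball of radius $r$ centered at $x_P(t)$. If $\beta\in(0,1)$ and $K\geq(nL)^C\ln(2/\beta)$, with $C$ a suitable absolute constant, then with probability at least $1-\beta$ the estimate $\widehat x=B\widehat z$ satisfies
$$
\psi_{\widehat P}(1,\widehat x)=0,\qquad\|\widehat x-x(P)\|\leq L\,\|\psi_{\widehat P}(1,x(P))\|.
$$
\end{corollary}
\textbf{Proof.} The random function $t\mapsto\Psi_\omega(t,w_P(t))$ has zero mean, and its magnitude and Lipschitz constant are polynomially bounded. Applying Hoeffding's inequality to its entries on a grid in $t$, we get $\|\Psi_{\widehat P}(t,w_P(t))\|\leq r/L$ for all $t$, with probability at least $1-\beta$. On this event,
$$
\|J_P(t)-\psi'_{\widehat P}(t,x_P(t)+h)\|\leq r/L+Lr\leq1/L\quad\hbox{for }\|h\|\leq r.
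$$
Consequently, the map $h\mapsto h-J_P(t)^{-1}\psi_{\widehat P}(t,x_P(t)+h)$ is a contraction of the ball $\{\|h\|\leq r\}$ with factor $1/2$, and it moves the origin by at most $r/2$. Its fixed point $h(t)$ is continuous in $t$, vanishes at $t=0$, and obeys $\|h(t)\|\leq L\|\psi_{\widehat P}(t,x_P(t))\|$. The inverse of $\psi'_{\widehat P}(t,x_P(t)+h(t))$ has spectral norm at most $L$. So $\widehat P$ is regular, with the curve $x_P+h$, and Theorem \ref{th:main} applies to it.\qed

\subsection{Illustration: Maximum Likelihood in binary regression}
Let $y\in\{0,1\}$ and $\bE\{y|\eta\}=f(\eta^Tx)$, where $f:\bR\to(0,1)$ is smooth and $f'>0$. Suppose that $\|x\|\leq1$, and that the unknown distribution of the regressors satisfies $\|\eta\|\leq1$ and $\bE\{\eta\eta^T\}\succeq\theta I$ with $\theta>0$. The likelihood equations are given by the field
$$
v(\eta^Tz)\,\eta\,[f(\eta^Tz)-y],\qquad v={f'\over f(1-f)},
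$$
which in general is not monotone. Take $\cX=\{\|z\|\leq2\}$ and
$$
\psi_{(\eta,y)}(t,z)=\left\{\begin{array}{ll}
(1-2t)z+2t\,\eta\,[f(\eta^Tz)-y],&t\leq1/2,\\[2pt]
\big[2-2t+(2t-1)v(\eta^Tz)\big]\,\eta\,[f(\eta^Tz)-y],&t\geq1/2.
\end{array}\right.
$$
For $t\leq1/2$ the mean field is strongly monotone on $\cX$, uniformly in $t$. Its root satisfies $z^T(z-x)\leq0$, so it stays in the unit ball, and it reaches $x$ at $t=1/2$. For $t\geq1/2$ the point $x$ remains a root, with the Jacobian
$$
\bE\big\{[2-2t+(2t-1)v(\eta^Tx)]f'(\eta^Tx)\,\eta\eta^T\big\}\succeq c_f\theta I,\qquad c_f>0.
$$
Hence Corollary \ref{co:SAA} applies with $L=C_f(\sqrt n+1/\theta)$, where $c_f$ and $C_f$ depend only on $f$.

We get one strongly monotone VI of size polynomial in $n$ and $1/\theta$, independent of the signal and of the distribution of regressors. With probability tending to 1, its SAA estimate is a consistent root of the likelihood equations. By the classical theory \cite[Theorem 5.41]{vdV}, this estimate is asymptotically normal, with the inverse Fisher information as its covariance.

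\section{Comparison with loss minimization}
We now show that Theorem \ref{th:main} fails for losses, even if all bounds on size are dropped. Let $\cP$ be a finite-dimensional convex family of distributions which is open in its affine hull. Consider the two-step parameter
$$
x_1(P)=\bE_P\{g_0(\omega)\},\qquad x_2(P)=\bE_P\{g(x_1(P),\omega)\},
$$
where $g_0$ and all $g(t,\cdot)$ are real-valued and integrable under every $P\in\cP$. When $g$ is Lipschitz in $t$ with constant 1, the pair $(x_1,x_2)$ is the root of the mean of the field
\begin{equation}\label{eq:two}
G_\omega(z)=[z_1-g_0(\omega);\ z_2-g(z_1,\omega)],
\end{equation}
which is monotone on $\bR^2$ with modulus $1/2$. We assume that
\begin{itemize}
\item \textbf{B.} $x_1$ is not constant on $\cP$. Whenever $P\neq P'$ belong to $\cP$ and $x_1(P)=x_1(P')$, the function $t\mapsto\bE_P\{g(t,\omega)\}-\bE_{P'}\{g(t,\omega)\}$ does not vanish identically on any open subinterval of $x_1(\cP)$.
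\end{itemize}
Let $\ell_\omega(u)$ be a loss on an arbitrary set $\cU$, with finite risks $\ell_P(u)$. We say that it {\em recovers} $x_2$ if for every $P\in\cP$ the risk attains its minimum, and there is a map $\pi:\cU\to\bR$, independent of $P$, with $\pi(u)=x_2(P)$ for every minimizer $u$ of $\ell_P$. No conditions are imposed on $\pi$.

Some restriction on the loss is needed before its dimension can be counted, since a single real can encode the whole of $P$. We say that the loss has {\em order at most $N$} if for every $P\in\cP$ some minimizer of $\ell_P$ remains a minimizer for all $P'$ close to $P$ in some affine subspace of codimension at most $N$ through $P$. This covers the following cases.
\begin{itemize}
\item {\em Convex losses:} $\cU\subset\bR^N$ is convex, and the risks $\ell_P$, $P\in\cP$, are convex and finite on $\bR^N$ (cf.\ \cite{RA,FFW}). Indeed, write $P=\sum_i\lambda_iP_i$ with $\lambda_i>0$, where $P_i\in\cP$ are the vertices of a full-dimensional simplex. Optimality of $u$ means that $\sum_i\lambda_is_i+s=0$ for some $s_i\in\partial\ell_{P_i}(u)$ and some $s$ from the normal cone of $\cU$ at $u$. These are $N$ linear equations on $\lambda$, and $u$ stays optimal as long as they hold.
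\item {\em Regular nonconvex losses:} $\cU\subset\bR^N$ is compact, the risks are $C^2$, and each of them has a unique minimizer, which is interior and has a positive definite Hessian. Here $u$ stays optimal for all $P'$ close to $P$ with $\nabla\ell_{P'}(u)=0$.
\end{itemize}

\begin{theorem}\label{th:loss}
Under Assumption \textbf{B}, if a loss of order at most $N$ recovers $x_2$, then $N\geq\dim\cP-1$.
\end{theorem}
The proof rests on a property of arbitrary convex functions, which is established in Appendix \ref{app:flat}. Let us call a segment of positive length {\em flat} for $h$ if $h$ is affine on it.

\begin{lemma}\label{le:flat}
Let $h$ be a finite convex function on a nonempty open convex set $D\subset\bR^m$, and let $e\neq0$. Suppose that every point of $D$ is the midpoint of a flat segment, and that $e^Tp$ is constant on every flat segment. Then there are a vector $v\neq0$ and an open interval $I\neq\emptyset$ such that for every $t\in I$ the hyperplane $\{e^Tp=t\}$ contains a flat segment parallel to $v$.
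\end{lemma}
\textbf{Proof of Theorem \ref{th:loss}.} The function $h(P)=x_1(P)^2-\min_u\ell_P(u)$ is a sum of two finite convex functions on $\cP$. On a flat segment both summands are affine. Hence $x_1$ is constant on such a segment, and a minimizer of the risk at its midpoint is a minimizer along the whole segment. It follows that $x_2$ is constant on it too.

Suppose that $N\leq\dim\cP-2$. Then every $P\in\cP$ is the midpoint of a segment on which $x_1$ is constant and the risks have a common minimizer, and this segment is flat. Apply Lemma \ref{le:flat}, with $x_1$ in the role of the linear form. We get a nonzero direction $v$, proportional to a difference of two distributions from $\cP$ with equal $x_1$, and an interval $I$. For each $t\in I$, the parameter $x_2$ is constant on a segment parallel to $v$ on which $x_1=t$. This means that $\int g(t,\omega)v(d\omega)=0$ for all $t\in I$, contrary to \textbf{B}.\qed

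\noindent\textbf{Example: mean absolute deviation.} Let $\Omega=[0,1]$, $g_0(\omega)=\omega$ and $g(t,\omega)=|\omega-t|$. Let $\cP$ consist of the distributions with positive polynomial densities of degree at most $m\geq1$, so that $\dim\cP=m$. The second derivative of the function in \textbf{B} is twice the difference of the two densities, which is a nonzero polynomial. Thus \textbf{B} holds. Since $m$ is arbitrary, no loss of finite order recovers the mean absolute deviation for all distributions with smooth densities, while the two-dimensional field (\ref{eq:two}) does.

\medskip\noindent\textbf{Example: a GLM.} In (\ref{eq:JN}), take the link $f(s)=[s_1;s_2+\sin s_1]$, which is monotone with modulus $1/2$. Consider weighted samples made of the observations $\eta=\lambda I_2$, $y=[1;0]$, with $\lambda\in\{1,\dots,m+2\}$. Let $\cP$ consist of all positive probability weights with the same value $A$ of $\bE\{\lambda^2\}$ as the uniform ones, so that $\dim\cP=m$. The root of the averaged field is
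$$
x_1=\bE\{\lambda\}/A,\qquad x_2=-\bE\{\lambda\sin(\lambda x_1)\}/A.
$$
The functions $t\mapsto\sin(\lambda t)$ are linearly independent on every interval, so \textbf{B} holds. Hence this estimate from \cite{JN}, viewed as a function of the weighted sample, cannot be reproduced by a convex loss in any finite number of variables.

\section{Nonsmooth case}
So far we used derivatives and a path. When uniqueness of the root is known for all distributions, a substantial part of the picture survives without either, because mixing distributions makes the class of mean fields convex. In this section $\cX\subset\bR^n$ is an arbitrary compact set.

\begin{proposition}\label{pr:HB}
Let $\Omega$ be a compact metric space, and let $\psi_\omega(x)\in\bR^n$ be continuous on $\Omega\times\cX$. The following are equivalent:
\begin{itemize}
\item[(i)] for every distribution $P$ on $\Omega$, the field $\psi_P$ has at most one root in $\cX$;
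\item[(ii)] there are points $\varphi(x)\in\ell_2$ and linear maps $A(x):\bR^n\to\ell_2$, continuous in $x\in\cX$, such that for all $\omega$ and $x\neq\tilde x$
\begin{equation}\label{eq:HB}
\langle A(x)\psi_\omega(x)-A(\tilde x)\psi_\omega(\tilde x),\ \varphi(x)-\varphi(\tilde x)\rangle>0.
\end{equation}
\end{itemize}
\end{proposition}
\textbf{Proof.} Integrating (\ref{eq:HB}) shows that (ii) implies (i). Assume (i), and let $x\neq\tilde x$. The convex hull of the compact set $\{(\psi_\omega(x),\psi_\omega(\tilde x)):\omega\in\Omega\}$ does not contain the origin. So there are $\alpha,\beta$ of norm at most 1 with $\alpha^T\psi_\omega(x)+\beta^T\psi_\omega(\tilde x)>0$ for all $\omega$. This inequality persists on a product $U\times V$ of disjoint open neighborhoods of $x$ and $\tilde x$ in $\cX$.

Countably many such products $U_i\times V_i$, with vectors $\alpha_i,\beta_i$, cover all pairs of distinct points. Let $u_i,v_i:\cX\to[0,1]$ be continuous and positive exactly on $U_i$ and on $V_i$, respectively. Put
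$$
\varphi(x)=\big(2^{-i}v_i(x),\,2^{-i}u_i(x)\big)_{i\geq1},\qquad
A(x)y=-\big(2^{-i}u_i(x)\alpha_i^Ty,\,2^{-i}v_i(x)\beta_i^Ty\big)_{i\geq1}.
$$
Since $u_iv_i=0$, the left hand side of (\ref{eq:HB}) is the sum of
$$
\sum_i4^{-i}u_i(x)v_i(\tilde x)\,[\alpha_i^T\psi_\omega(x)+\beta_i^T\psi_\omega(\tilde x)]>0
$$
and the same expression with $x$ and $\tilde x$ exchanged.\qed

Although this embedding is infinite-dimensional, the number of evaluations needed to find the root is polynomial in $n$, as it is for monotone fields.

\begin{theorem}\label{th:oracle}
Let $\|\cdot\|$ be any norm on $\bR^n$, let $\cX$ have diameter at most $D$, and let $0<\varkappa\leq L$. Let $\cF$ be a convex set of fields $F:\cX\to\bR^n$, each of which is Lipschitz with constant $L$ and has a root $x_F\in\cX$ with
\begin{equation}\label{eq:eb}
\|F(x)\|\geq\varkappa\|x-x_F\|\quad\forall x\in\cX.
\end{equation}
Then for every $\epsilon>0$ there is a deterministic method which, for every $F\in\cF$, finds a point within distance $\epsilon$ of $x_F$ after evaluating $F$ at no more than
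$$
1+n(n+1)\ln\left(1+{8DL^2\over\varkappa^2\epsilon}\right)
$$
points.
\end{theorem}
\textbf{Proof.} Let $\delta=\varkappa^2\epsilon/(4L)$, and let $\cN\subset\cX$ be a $(\delta/L)$-net with $|\cN|\leq(1+2DL/\delta)^n$. Call a point $y\in\cN$ {\em compatible} with a pair $(x,v)$ if some $E\in\cF$ satisfies $\|E(y)\|\leq\delta$ and $\|E(x)-v\|<\delta$. Given a nonempty $S\subset\cN$, call $F\in\cF$ {\em bad at $x$} if $\|F(x)\|>\varkappa\epsilon$ and more than ${n\over n+1}|S|$ points of $S$ are compatible with $(x,F(x))$.

$1^o$. We claim that there is a point $x\in\cX$ at which no field is bad. Suppose the contrary. The set where a given field is bad is open in $\cX$. Hence there are $F_1,\dots,F_m\in\cF$ and a continuous partition of unity $\lambda_1,\dots,\lambda_m$ on $\cX$ such that $F_i$ is bad at $x$ whenever $\lambda_i(x)>0$.

By (\ref{eq:eb}), the root $x(\mu)$ of $\sum_i\mu_iF_i$ is continuous in $\mu$ on the standard simplex. By Brouwer's theorem, the map $\mu\mapsto\lambda(x(\mu))$ has a fixed point. This gives $x\in\cX$ with $\sum_i\lambda_i(x)F_i(x)=0$. By Carath\'eodory's theorem, $0=\sum_{i\in I}\mu_iF_i(x)$ for some convex combination of $|I|\leq n+1$ fields which are bad at $x$.

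For each $i\in I$, fewer than $|S|/(n+1)$ points of $S$ are incompatible with $(x,F_i(x))$. So some $y\in S$ is compatible with all these pairs; let $E_i$ be the corresponding fields. The field $E=\sum_{i\in I}\mu_iE_i$ belongs to $\cF$ and satisfies $\|E(y)\|\leq\delta$ and $\|E(x)\|\leq\delta$. By (\ref{eq:eb}), $\|x-y\|\leq2\delta/\varkappa$. But then, for $i\in I$,
$$
\|F_i(x)\|\leq\delta+\|E_i(x)\|\leq2\delta+2L\delta/\varkappa\leq\varkappa\epsilon,
$$
and $F_i$ is not bad at $x$. This contradiction proves the claim.

$2^o$. The method starts with $S=\cN$. At each step it evaluates the unknown field $F$ at a point $x$ given by $1^o$. If $\|F(x)\|\leq\varkappa\epsilon$, it returns $x$, which is justified by (\ref{eq:eb}). Otherwise it keeps only the points of $S$ compatible with $(x,F(x))$, which multiplies $|S|$ by at most $n/(n+1)$. The point of $\cN$ nearest to $x_F$ is never removed, as one sees by taking $E=F$. Therefore the number of steps before the last one is at most $(n+1)\ln|\cN|$.\qed

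Suppose that the fields $\psi_P$, with $P$ running through all distributions, form such a class for the Euclidean norm. Applying (\ref{eq:eb}) to $\psi_{\widehat P}$ at the root $x$ of $\psi_P$, we see that the root $\widehat x$ of (\ref{eq:ee}) satisfies
$$
\bE\{\|\widehat x-x\|^2\}\leq{\bE\{\|\psi_\omega(x)\|^2\}\over\varkappa^2K},
$$
which has the form (\ref{eq:SA}). By Theorem \ref{th:oracle}, $\widehat x$ can be approximated within $\epsilon$ in $O(n^2\ln(2+DL/(\varkappa\epsilon)))$ passes through the data.

As a deterministic example, let $\cX$ be convex, and let $\cF$ consist of the fields $x-U(x)$, where $U:\cX\to\cX$ is a contraction with factor $\gamma<1$ in a given norm. Here $L=2$ and $\varkappa=1-\gamma$, and we obtain for every norm the bound proved in \cite{HLSW} for the $\ell_p$ norms.

\begin{thebibliography}{99}

\bibitem{AKMSS}
E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro.
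On the power of differentiable learning versus PAC and SQ learning.
arXiv:2108.04190, 2021.

\bibitem{AG}
E.~L. Allgower and K.~Georg.
{\em Numerical Continuation Methods: An Introduction}. Springer, 1990.

\bibitem{Asp}
E.~Asplund.
A $k$-extreme point is the limit of $k$-exposed points.
{\em Israel Journal of Mathematics}, 1:161--162, 1963.

\bibitem{CLY}
X.~Chen, Y.~Li, and M.~Yannakakis.
Computing a fixed point of contraction maps in polynomial queries.
In {\em STOC}, 2024.

\bibitem{CMW}
B.~Chornomaz, S.~Moran, and T.~Waknine.
On reductions and representations of learning problems in Euclidean spaces.
arXiv:2411.10784, 2024.

\bibitem{DFZ}
T.~Dimitriadis, T.~Fissler, and J.~Ziegel.
The efficiency gap. arXiv:2010.14146, 2020.

\bibitem{FGV}
V.~Feldman, C.~Guzm\'an, and S.~Vempala.
Statistical query algorithms for mean vector estimation and stochastic convex optimization.
arXiv:1512.09170, 2015.

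\bibitem{FF}
J.~Finocchiaro and R.~Frongillo.
Convex elicitation of continuous properties. In {\em NeurIPS}, 2018.

\bibitem{FFW}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
Unifying lower bounds on prediction dimension of consistent convex surrogates.
arXiv:2102.08218, 2021.

\bibitem{FK}
R.~Frongillo and I.~A. Kash.
Elicitation complexity of statistical properties.
{\em Biometrika}, 108(4):857--879, 2021.

\bibitem{Han}
M.~A. Hanson.
On sufficiency of the Kuhn--Tucker conditions.
{\em Journal of Mathematical Analysis and Applications}, 80:545--550, 1981.

\bibitem{HLSW}
S.~Haslebacher, J.~Lill, P.~Schnider, and S.~Weber.
Query-efficient fixpoints of $\ell_p$-contractions. In {\em FOCS}, 2025.

\bibitem{Jia}
J.~Jia.
An unbounded gap between identification and identifiable elicitation: central moments.
arXiv:2610.24009, 2026.

\bibitem{JN}
A.~Juditsky and A.~Nemirovski.
Signal recovery by stochastic optimization. arXiv:1903.07349, 2019.

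\bibitem{JNXX}
A.~Juditsky, A.~Nemirovski, Y.~Xie, and C.~Xu.
Generalized generalized linear models: convex estimation and online bounds.
arXiv:2304.13793, 2023.

\bibitem{Kir}
M.~D. Kirszbraun.
\"Uber die zusammenziehende und Lipschitzsche Transformationen.
{\em Fundamenta Mathematicae}, 22:77--108, 1934.

\bibitem{Minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
{\em Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{NOR}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
{\em Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem{RR}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines. In {\em NIPS}, 2007.

\bibitem{RA}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices.
{\em Journal of Machine Learning Research}, 17, 2016.

\bibitem{Rus}
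A.~Rusciano.
A Riemannian corollary of Helly's theorem.
{\em Journal of Convex Analysis}, 27, 2020.

\bibitem{SPWZ}
I.~Steinwart, C.~Pasin, R.~Williamson, and S.~Zhang.
Elicitation and identification of properties. In {\em COLT}, 2014.

\bibitem{vdV}
A.~W. van der Vaart.
{\em Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{ZLX}
L.~Zhu, J.~Lee, and Y.~Xie.
Beyond maximum likelihood: variational inequality estimation for generalized linear models.
arXiv:2511.03087, 2025.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{le:win}}\label{app:win}
Let $\sigma^2=2r^{-2}\ln(3/\delta)$, so that $\nu^2=2d\sigma^2$. Draw $\xi_1,\dots,\xi_l$ independently from the centered Gaussian distribution with covariance $\sigma^2I_d$, and put $c(u)={1\over l}\sum_i\cos(\xi_i^Tu)$.

By Markov's inequality, $\sum_i\|\xi_i\|^2\leq l\nu^2$ with probability at least $1/2$. On this event $c$ is Lipschitz with constant $\nu$, and $c(u)\geq1-\nu^2\|u\|^2/2\geq1/2$ for $\|u\|\leq1/\nu$.

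The shell $\{r\leq\|u\|\leq4L\}$ contains a $\delta/(3\nu)$-net of at most $(1+24L\nu/\delta)^d$ points. At each of them, $\bE\{c(u)\}=\exp\{-\sigma^2\|u\|^2/2\}\leq\delta/3$, so that by Hoeffding's inequality $|c(u)|>2\delta/3$ with probability at most $2\exp\{-l\delta^2/18\}$. For $l$ of the stated order, these probabilities sum to less than $1/2$. Hence for some choice of the $\xi_i$ the first event occurs and $|c|\leq2\delta/3$ on the net. Then $|c|\leq\delta$ on the whole shell, and $k=c^2$ is as required.\qed

\section{Proof of Lemma \ref{le:flat}}\label{app:flat}
We use the following theorem of Asplund \cite{Asp}. If a point of a convex body is not the center of a $j$-dimensional ball contained in the body, then it is a limit of points which lie in exposed faces of dimension less than $j$.

\medskip
$1^o$. {\em A face of least dimension.} For $s\in\bR^m$ let $F(s)=\{p\in D:s\in\partial h(p)\}$. This set is convex and $h$ is affine on it, so $e^Tp$ is constant on it. If $h$ is affine on a segment or a ball centered at $p\in F(s)$, then this segment or ball lies in $F(s)$. Let $j$ be the least dimension of a nonempty $F(s)$. By the assumptions, $1\leq j\leq m-1$. We claim that
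\begin{quote}
$(*)$ every $p\in D$ is the center of a $j$-dimensional ball on which $h$ is affine.
\end{quote}
Indeed, take a closed ball $V\subset D$ centered at $p$ and the body $\{(p',y):p'\in V,\ h(p')\leq y\leq1+\max_Vh\}$. Its proper exposed faces passing close to $(p,h(p))$ are the graphs of $h$ over sets $F(s)\cap V$ which meet the interior of $V$, and so have dimension at least $j$. By Asplund's theorem, $(p,h(p))$ is the center of a $j$-dimensional ball in the body. This ball lies in a nonvertical supporting hyperplane, hence in the graph of $h$, and $(*)$ follows.

Choose $s_0$ with $\dim F(s_0)=j$, and $p_0\in F(s_0)$. Replace $s_0$ with $s_0+\tau e$, where $\tau$ is the largest number for which this vector is in $\partial h(p_0)$. The set $F(s_0)$ does not change: the old and the new sets both lie in the hyperplane $\{e^T(p-p_0)=0\}$, on which the two affine minorants of $h$ coincide. After a shift and subtraction of an affine function, we may assume that $p_0=0$, $s_0=0$, $h(0)=0$ and $h\geq0$, and that
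\begin{equation}\label{eq:end}
\tau e\notin\partial h(0)\quad\forall\tau>0.
\end{equation}
Take orthogonal coordinates $p=(\xi,\zeta)\in\bR^j\times\bR^{m-j}$ in which $F(0)$ spans $\{\zeta=0\}$. Then $e=(0,\bar e)$. By $(*)$, there is $\rho>0$ such that the box $Q=\{\|\xi\|\leq\rho,\ \|\zeta\|\leq\rho\}$ lies in $D$ and $h$ vanishes on $Q$ exactly where $\zeta=0$. Let $c_0>0$ be the minimum of $h$ over the points of $Q$ with $\|\zeta\|=\rho$.

\medskip
$2^o$. {\em The partial conjugate is affine in $\xi$.} Put
$$
q(\xi,\sigma)=\max_{\|\zeta\|\leq\rho}\,[\sigma^T\zeta-h(\xi,\zeta)].
$$
This function is concave in $\xi$ and convex in $\sigma$, and $0\leq q\leq\rho\|\sigma\|$. From now on $\|\sigma\|<c_0/(3\rho)$. Let $b(\sigma)$ be a supergradient of $q(\cdot,\sigma)$ at $\xi=0$; the bounds on $q$ give $\|b(\sigma)\|\leq\|\sigma\|$. The affine function
$$
\sigma^T\zeta-b(\sigma)^T\xi-q(0,\sigma)
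$$
is a minorant of $h$ on $Q$ and is less than $c_0$ there. Let $C_\sigma\subset Q$ be the set where it equals $h$. This set is convex and compact, has a point with $\xi=0$, and has no points with $\|\zeta\|=\rho$.

Suppose that $\|\xi\|<\rho$ and that the fiber of $C_\sigma$ over $\xi$ is nonempty. Let $p$ be an extreme point of this fiber; it is an interior point of $Q$. By $(*)$, $C_\sigma$ contains a $j$-dimensional ball centered at $p$. Since $p$ is extreme in its fiber, this ball contains no direction of the form $(0,\zeta)$, so it projects onto a neighborhood of $\xi$. Thus the projection of $C_\sigma$ meets $\{\|\xi\|<\rho\}$ in a nonempty set which is open and relatively closed, and therefore covers it. Consequently,
\begin{equation}\label{eq:aff}
q(\xi,\sigma)=q(0,\sigma)+b(\sigma)^T\xi,\qquad\|\xi\|<\rho.
\end{equation}
Moreover, the subdifferential $\partial_\sigma q(\xi,\sigma)$, which is the set of maximizers $\zeta$, coincides with the fiber of $C_\sigma$ over $\xi$.

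\medskip
$3^o$. {\em Moving along $\bar e$.} Since $h$ is affine on $C_\sigma$, the form $\bar e^T\zeta$ takes a single value $t(\sigma)$ on this set. Hence the convex function $\tau\mapsto q(\xi,\sigma+\tau\bar e)$ is differentiable, and its derivative $t(\sigma+\tau\bar e)$ does not depend on $\xi$. By (\ref{eq:aff}),
$$
b(\sigma+\tau\bar e)=b(\sigma)\quad\hbox{for all small $\sigma$ and $\tau$.}
$$
At $\sigma=0$ the only maximizer is $\zeta=0$. So $q(\xi,\sigma)=o(\|\sigma\|)$ for each $\xi$, and by (\ref{eq:aff}) $b(\sigma)=o(\|\sigma\|)$. It follows that for every small $\tau$
$$
q(\xi,\tau\bar e+\sigma)-q(0,\tau\bar e+\sigma)=o(\|\sigma\|),\qquad\sigma\to0.
$$
Thus the convex functions $q(\xi,\cdot)$, $\|\xi\|<\rho$, have the same directional derivatives at $\tau\bar e$, and hence the same subdifferential there. In other words, the fibers of $C_{\tau\bar e}$ over these $\xi$ are all equal. Fix any $v=(\xi_0,0)\neq0$. We have shown that for every small $\tau$ the hyperplane $\{e^Tp=t(\tau\bar e)\}$ contains a flat segment parallel to $v$.

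Finally, $t(\tau\bar e)$ is continuous in $\tau$, being the derivative of a differentiable convex function, and $t(0)=0$. If it vanished for all small $\tau>0$, we would have $q(\xi,\tau\bar e)=0$, that is, $h(p)\geq\tau e^Tp$ near the origin. This contradicts (\ref{eq:end}). So the values $t(\tau\bar e)$ fill an interval of positive length, and the lemma is proved.\qed

\end{document}
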